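# The Price of Score-and-Sort in Listwise Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Listwise learning-to-rank algorithms train on whole lists, but the rankers they return score each document separately and then sort. This paper determines what that design costs. Suppose that lists have length $m$ and that the ground truth comes from a scoring function in a class of pairwise VC dimension $d$. We prove that, in the worst case, $\Theta(\frac d\varepsilon\log\frac m\varepsilon)$ training queries are necessary and sufficient for a score-and-sort ranker to put the best document first with probability $1-\varepsilon$. The lower bound holds for every loss function, transformation function, model and optimizer. In contrast, a ranker that compares documents within the list recovers the whole permutation from $\Theta(d/\varepsilon)$ queries, for any $m$. Reranking the top $K$ documents only replaces $m$ by $m/K$. We also show that a single parameter, which measures Condorcet cycles, decides which model classes suffer from long lists, and we obtain the tight score-and-sort rate for noisy ground truth.

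## 1. Introduction

In information retrieval, a ranker receives the documents associated with a query and must order them. Algorithms for learning rankers are called pointwise, pairwise or listwise according to their loss functions. Listwise algorithms include ListNet (Cao et al., 2007), RankCosine (Qin et al., 2008) and ListMLE (Xia et al., 2008). All three approaches usually produce the same kind of ranker: a function that scores one feature vector at a time, followed by a sort.

Lan et al. (2009) began the generalization analysis of the listwise approach. They stressed that the model acts on documents while performance is measured on queries, and they examined how their bounds vary with the list length $m$. Chapelle and Wu (2010) and Tewari and Chaudhuri (2015) treated general Lipschitz losses, and the latter obtained bounds with logarithmic or no dependence on $m$. These results are upper bounds for surrogate losses and linear models. Lan et al. left both true ranking losses and nonlinear models open.

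We take up these two questions together. Can some choice of loss, model and algorithm make the true risk independent of the list length?

First, we show that the answer is no as long as the ranker scores and sorts, and we find the exact rate. There is a class of pairwise VC dimension at most two with the following property. For any fixed sample size and long enough lists, every learned scoring function almost always leaves the best document outside its top $\sqrt m$. A voting ranker trained on the same $n$ queries gets the entire list right with probability $1-O(1/n)$.

Second, we identify the cause. The scoring functions that fit the training data can agree almost unanimously on every comparison in a test list, while their consensus over the whole feature space has cycles. A scoring function must break these cycles before it sees the list, and a long list is likely to contain one of the breaks.

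Rankers built from non-transitive comparisons go back to Cohen et al. (1999); see also Ailon and Mohri (2008). Context-dependent rankers are usually motivated by expressive power (Ai et al., 2019). In our setting a perfect scoring function exists, so the separation is purely statistical. Raman et al. (2023) characterize learnability for ranking a fixed set of labels. There the order may depend freely on the instance, and the present issue does not arise.

The closest results separate proper from improper learning (Daniely & Shalev-Shwartz, 2014; Montasser et al., 2019; Bousquet et al., 2020). We borrow their idea of hiding the target among many hypotheses that fit the sample. Their lower bounds, however, confine the output to the given class, whereas ours must defeat *every* linear order of the feature space. Our upper bounds use known techniques. In particular, Lemma 1 adapts the bagging analysis developed for adversarial robustness by Montasser (2026) and Hanneke and Shaeiri (2026).

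To our knowledge, no statistical separation between score-and-sort rankers and general rankers was previously known. Our contributions are:

1) the minimax risk of score-and-sort and of top-$K$ reranking, tight in all parameters (Theorems 1 and 2);

2) a proof that score-and-sort can fail completely on long lists under standard evaluation measures (Theorem 3);

3) a zero-one law for model classes, governed by their Condorcet number (Theorem 4);

4) the minimax excess risk of score-and-sort under noisy ground truth (Theorem 5).

## 2. Query-Level Framework with True Losses

Let $\mathcal X$ be a countable set of feature vectors, which we call documents. A query is a pair $(z,y)$, where $z\subset\mathcal X$ has between $1$ and $m$ elements and $y$ is the ground-truth permutation of $z$. Its best document is $y(1)$. As in Lan et al. (2009), the training set $S$ consists of $n$ i.i.d. queries from an unknown distribution $P$, and nothing is assumed about how the documents within a query are generated.

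A *scoring function* is an injective map $f:\mathcal X\to\mathbb R$, and $f|_z$ denotes $z$ sorted by decreasing score. Every linear order on a countable set arises in this way, so fixed or random tie-breaking adds nothing. We say that $f$ *reverses* the ordered pair $(x,x')$ if $f(x)<f(x')$.

Let $\mathcal F$ be a class of scoring functions. Until Section 3.4, $P$ is *realizable*: some $f^*\in\mathcal F$ satisfies $y=f^*|_z$ almost surely.

**Definition 1.** *The pairwise dimension of $\mathcal F$ is the VC dimension of the sets $\{(x,x'):f(x)<f(x')\}$, $f\in\mathcal F$.*

If this dimension is infinite, even lists of length two cannot be learned.

**Definition 2.** *A ranker $\rho$ maps each $z$ to a permutation of $z$. It has depth $K$ if there is a scoring function $g$ such that $\rho(z)$ always differs from $g|_z$ only by a rearrangement of the first $K$ entries.*

Here $g$ need not belong to $\mathcal F$, and the rearrangement may depend on all of $z$. Depth $1$ is score-and-sort, depth $K$ is retrieve-and-rerank, and depth $m$ is unrestricted.

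We use two true losses:
$$l_{\rm top}(\rho;z,y)=\mathbf 1[\rho(z)(1)\ne y(1)],\qquad l_{\rm all}(\rho;z,y)=\mathbf 1[\rho(z)\ne y].$$
The second is the loss for which ListMLE was proposed as a surrogate (Xia et al., 2008). Clearly $l_{\rm top}\le l_{\rm all}$. With $R_l$ denoting the expected loss under $P$, the minimax risk is
$$\mathcal E_l(\mathcal F;n,m,K)=\inf_{\mathcal A}\ \sup_{P\text{ realizable}}\ \mathbb E\,R_l(\mathcal A(S)).$$
The infimum is over all randomized algorithms that return rankers of depth $K$. Throughout, $c,C,m_0$ are positive absolute constants.

## 3. Generalization Analysis of Score-and-Sort Rankers

### 3.1. VC Dimension based Upper Bounds

For each realizable multiset $T$ of queries, fix some $f_T\in\mathcal F$ that ranks all of them correctly. Let $\mu_S$ be the law of $f_T$ when $T$ keeps each query of $S$ independently with probability $1/2$. Define
$$e_S(z,y)=\max_{x\text{ above }x'\text{ in }y}\mu_S\{f: f\text{ reverses }(x,x')\},$$
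with $e_S=0$ if $|z|=1$.

**Lemma 1.** *Let $\mathcal F$ have pairwise dimension at most $d$, where $d\ge1$, and let $0<\gamma\le 1/2$. A fresh query satisfies*
$$\Pr[e_S(z,y)\ge\gamma]\le \frac{Cd\log(2/\gamma)}{\gamma n}.$$

*Proof.* Fix $n+1$ queries labeled by $f^*$. Let $J$ be the set of indices $i$ for which query $i$ has $e_S\ge\gamma$ when $S$ consists of the other $n$ queries. By exchangeability, it suffices to show that $|J|\le Cd\gamma^{-1}\log(2/\gamma)$. We may assume $|J|\ge d$.

For each $i\in J$, fix a pair attaining the maximum. Let $W(f)\subseteq J$ index those of these pairs that $f$ reverses. By Sauer's lemma, $W(f)$ takes at most $M=(e|J|/d)^d$ values.

Let $I$ be a uniformly random subset of the $n+1$ indices, and put $W=W(f_I)$. Conditioning on $i\notin I$ shows that each $i\in J$ lies in $W$ with probability at least $\gamma/2$. On the other hand, $W\cap I=\emptyset$, so a union bound gives $\Pr[|W|\ge t]\le M2^{-t}$. Hence
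$$\gamma|J|/2\le \mathbb E|W|\le d\log_2(e|J|/d)+2,$$
which implies the claim. □

**Theorem 1.** *Let $\mathcal F$ have pairwise dimension at most $d$. For $n\ge d\ge1$, $m\ge2$ and $1\le K\le m$,*
$$\mathcal E_{\rm all}(\mathcal F;n,m,m)\le \frac{Cd}{n},\qquad \mathcal E_{\rm all}(\mathcal F;n,m,1)\le \frac{Cd}{n}\log\frac{2mn}{d},$$
$$\mathcal E_{\rm top}(\mathcal F;n,m,K)\le \frac{Cd}{n}\log\frac{2mn}{Kd}.$$

*Proof.* The *voting ranker* decides each pair in $z$ by a $\mu_S$-majority and sorts the documents by their number of wins within $z$. It returns $y$ whenever $e_S(z,y)<1/2$. Lemma 1 gives the first bound.

For the other two we use the following fact (Blumer et al., 1989). Suppose a family of events cuts out at most $M$ subsets of any $2n$ points. Then the supremum of the probabilities of the events that miss $n$ i.i.d. points has expectation at most $C\log(2M)/n$.

Attach to each query at most $r$ pairs ordered according to $y$, and associate with $f$ the event that it reverses one of them. Then $M\le(2enr/d)^d$, and the event of $f_S$ misses the sample. Attaching all pairs, so that $r\le m^2$, gives the second bound.

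For the third, attach $r=\lceil m/K\rceil$ pairs $(y(1),x)$, with each $x$ drawn independently and uniformly from $z$. If $K$ documents outscore $y(1)$, then an attached pair is reversed with probability at least $1-1/e$. So $y(1)$ falls outside the top $K$ of $f_S$ with probability at most $\frac{Cd}n\log\frac{2mn}{Kd}$. Now rearrange these $K$ documents in the order given by the voting ranker. □

### 3.2. Lower Bounds for All Scoring Functions

We first build a distribution $Q$ of queries on which every scoring function fails. We then show that, given a small sample, certain realizable distributions look like $Q$.

#### 3.2.1. Nested Condorcet Cycles

Fix integers $N\ge2$ and $D,r\ge1$. A document is a word $x=(t_1,u_1,\dots,t_D,u_D)$ with $t_j\in\mathbb Z_N$ and $u_j\in\{0,\dots,r-1\}$. For $\theta\in\mathbb Z_N$, let
$$f_\theta(x)=\sum_{j=1}^D (Nr)^{-j}\big[r\cdot((t_j-\theta)\bmod N)+u_j\big].\tag{1}$$
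Thus $f_\theta$ orders words lexicographically, and the letter $t$ beats $t-1$ unless $t=\theta$.

If two words first differ in some $u_j$, their order does not depend on $\theta$. If they first differ in letters $t\ne t'$, then $t$ wins exactly when $\theta$ lies in the cyclic interval $\{t+1,\dots,t'\}$. Three cyclic intervals cut $\mathbb Z_N$ into at most six cells, so the pairwise dimension is at most two.

The distribution $Q$ is defined as follows.

- Draw a uniformly random word $w=(t_1,u_1,\dots,t_D,u_D)$.
- For each level $j\le D$ and each $u\in\{0,\dots,r-1\}$, create a *rival*. It copies the first $j-1$ levels of $w$, has $(t_j-1,u)$ at level $j$, and continues with independent uniform letters.
- Let $y$ put $w$ first, followed by the rivals of levels $D,D-1,\dots,1$. Within a level, order the rivals by decreasing $u$.

The list has $1+Dr$ documents. Let $A_\theta$ be the event that no letter $t_j$ of $w$ equals $\theta$. On $A_\theta$ we have $y=f_\theta|_z$. Moreover,
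$$q:=Q(A_\theta)=(1-1/N)^D,\qquad Q(A_\theta\cap A_{\theta'})=(1-2/N)^D\le q^2\quad(\theta\ne\theta').$$

**Lemma 2.** *Let $K\ge1$ and $0<\eta<1$ satisfy $\eta r>K-1$, and put $\delta=\eta r/(\eta r+(\eta r-K+1)^2)$. For every scoring function $g$,*
$$Q(\text{at least $K$ rivals outscore }w)\ge(1-q)(1-\eta)(1-\delta).$$

*Proof.* For a prefix $v$ consisting of $j-1$ levels, let $X(v,t)$ be the block of words that begin with $v,t$. Let $\tau(v,t)$ be the $\lceil\eta|X(v,t)|\rceil$-th largest score in this block. At least an $\eta$ fraction of the block scores $\tau(v,t)$ or more, and at least a $1-\eta$ fraction scores $\tau(v,t)$ or less.

Let $b(v)$ minimize $\tau(v,\cdot)$. Since $g$ is injective,
$$\tau(v,b(v)-1)>\tau(v,b(v)).$$
Read $w$ from the left. After each prefix $v$, the next letter equals $b(v)$ with probability $1/N$. So this happens at some level with probability $1-q$.

Condition on the first such level $j$ and on its prefix $v$. Then $w$ is uniform in $X(v,b(v))$, so $g(w)\le\tau(v,b(v))$ with probability at least $1-\eta$.

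Under this conditioning, the $r$ rivals of level $j$ are independent of $w$ and of each other. One is drawn uniformly from each of the $r$ equal parts of $X(v,b(v)-1)$. The number $Y$ of them that score above $\tau(v,b(v))$ therefore has mean $\lambda\ge\eta r$ and variance at most $\lambda$. Cantelli's inequality gives
$$\Pr[Y\le K-1]\le\frac{\lambda}{\lambda+(\lambda-K+1)^2}\le\delta,$$
because the fraction decreases in $\lambda$ for $\lambda>K-1$. □

#### 3.2.2. Hiding the Target

The next lemma applies to any finite probability space $Q$ whose outcomes determine queries, together with $N$ events $A_\theta$ of a common probability $q>0$. For $0<\alpha\le1$, let $P_\theta$ have density
$$p_\theta=1-\alpha+\alpha\mathbf 1_{A_\theta}/q$$
with respect to $Q$. Until Section 3.4 we take $\alpha=1$, so that $P_\theta=Q(\cdot\mid A_\theta)$.

Draw $\theta$ uniformly, and then draw $k$ independent outcomes from $P_\theta$. Showing these outcomes to the learner, instead of only their queries, can only help it. Let $\pi$ be the posterior of $\theta$, and let $L_\theta$ be the product of $p_\theta$ over the sample. Put
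$$V=\mathbb E\operatorname{Var}_Q\Big(\sum_\theta\pi_\theta p_\theta\Big)=\alpha^2\,\mathbb E\sum_{\theta,\theta'}\pi_\theta\pi_{\theta'}\Big(\frac{Q(A_\theta\cap A_{\theta'})}{q^2}-1\Big).\tag{2}$$

**Lemma 3.** *(i) Let the event $B$ be chosen using the sample and independent randomness, and let $\beta=\mathbb E\,Q(B)$. Then $|\mathbb E P_\theta(B)-\beta|\le\sqrt{\beta V}$. In particular, $\mathbb EP_\theta(B)\ge(\beta-V)/2$, and $\mathbb EP_\theta(B)\le2\sqrt\beta$ if $V\le1$.*

*(ii) If $\alpha=1$ and $Q(A_\theta\cap A_{\theta'})\le q^2$ for all $\theta\ne\theta'$, then $V\le(1-q)/(Nq^{k+1})$.*

*(iii) Split the parameters into $G$ cells of equal size, and let $L_v$ be the average of $L_\theta$ over cell $v$. Then $\mathbb E\sum_v\pi(v)^2\le(\max_v\mathbb E_{Q^k}L_v^2/G)^{1/2}$.*

*Proof.* (i) Given the sample and $B$, the conditional mean of $P_\theta(B)-Q(B)$ is $\mathbb E_Q[\mathbf 1_B(\sum_\theta\pi_\theta p_\theta-1)]$. Apply the Cauchy–Schwarz inequality under $Q$, and then again over the sample.

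(ii) The posterior is uniform on the set $U$ of those $\theta$ for which $A_\theta$ contains the sample. By Eq. 2, $V\le\frac{1-q}{q}\mathbb E|U|^{-1}$. The sample has density $|U|/(Nq^k)$ with respect to $Q^k$, so $\mathbb E|U|^{-1}\le1/(Nq^k)$.

(iii) The sample has density $L=\sum_vL_v/G$, and $\pi(v)=L_v/(GL)$. Hence
$$\mathbb E\sum_v\pi(v)^2\le\mathbb E\max_v\pi(v)=\frac1G\mathbb E_{Q^k}\max_vL_v\le\frac1G\Big(\sum_v\mathbb E_{Q^k}L_v^2\Big)^{1/2}.\qquad\square$$

To pass from dimension two to dimension $d$, where $n\ge d\ge2$, we use the usual *copying argument*. Take $s=\lfloor d/2\rfloor$ disjoint copies of the documents, place the copies in a fixed order, and give each its own independent parameter. The pairwise dimension is then at most $2s\le d$. Draw each query from a uniformly random copy, and set
$$k=\lceil2n/s\rceil,\qquad\text{so that}\qquad 4n/d\le k\le7n/d.\tag{3}$$
With probability at least $1/2$, the copy of the test query receives at most $k$ training queries. The remaining queries are independent of its parameter. So a one-copy lower bound that holds for all sample sizes up to $k$ carries over, at the cost of a factor $1/2$.

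#### 3.2.3. The Minimax Risk

**Theorem 2.** *For every $d\ge2$ there is a class $\mathcal F_d$ of pairwise dimension at most $d$ such that, for all $n\ge d$, $m\ge2$ and $1\le K\le(m+2)/4$,*
$$\mathcal E_{\rm top}(\mathcal F_d;n,m,K)\ge c\min\Big\{1,\ \frac dn\log\frac{2mn}{Kd}\Big\}.$$
*In addition, $\mathcal E_{\rm top}(\mathcal F_d;n,m,m)\ge cd/n$.*

*Proof.* For each triple $(N,D,r)$, form a component consisting of $s$ copies of the class in Eq. 1. Place the components in a fixed order. A member of $\mathcal F_d$ has arbitrary parameters in one component and zero parameters in all others. No member differs from the all-zero function in two components. A shattered set of pairs therefore lies within one component, and the pairwise dimension is at most $d$.

Take $r=4K-3$ and $D=\lfloor(m-1)/r\rfloor$. The condition on $K$ gives $D\ge\max\{1,m/(8K)\}$ and $m\ge2K$. For $\eta=1/2$ we have $(\eta r-K+1)^2=(K-\frac12)^2\ge\eta r/2$, so $\delta\le2/3$.

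Let $g$ be the scoring function of the learned ranker, and let $B$ be the event that at least $K$ rivals outscore $w$ under $g$. On $B$, no rearrangement of the top $K$ puts $w$ first. Lemma 2 gives $Q(B)\ge(1-q)/6$.

With $k$ as in Eq. 3, choose
$$\nu=k+1,\qquad \Lambda=\log(2D\nu),\qquad N=\lceil24D\nu/\Lambda\rceil\le25D\nu/\Lambda .$$
Then $q^\nu\ge e^{-2D\nu/N}\ge e^{-\Lambda/12}$ and $N\ge12e^\Lambda/\Lambda$, so $Nq^\nu\ge12$. For every sample size up to $k$, Lemma 3(ii) gives $V\le(1-q)/12$. Lemma 3(i) now yields
$$\mathbb EP_\theta(B)\ge\frac{1-q}{24}\ge\frac{1-e^{-\Lambda/(25\nu)}}{24}\ge c\min\{1,\Lambda/\nu\}.$$
We have $\nu\le8n/d$ and $2D\nu\ge mn/(Kd)\ge2$. The copying argument gives the first claim.

The second claim is standard. Choose from each copy one pair whose order depends on the parameter, and orient these $s$ pairs at random. Give each pair probability $1/n$ as a query, and put the remaining mass on a one-document list. Each pair is unseen with probability at least $1/4$, so every ranker has expected risk at least $s/(8n)$. □

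Thus all three bounds in Theorem 1 are tight. When $n$ is small compared with $\log m$, the failure is almost total.

**Theorem 3.** *Let $m\ge m_0$ and $n\ge1$. For every algorithm that returns a scoring function, there is a distribution realizable by $\mathcal F_2$ under which*
$$\Pr\big[y(1)\text{ is among the $\sqrt m$ highest-scoring documents}\big]\le4\,m^{-1/(32(n+1))}.$$
*The probability is over the training set, the algorithm and the test query.*

*Proof.* Put $\xi=\log m/(16(n+1))$ and choose
$$K=\lfloor m^{1/2}\rfloor,\quad r=\lfloor m^{3/4}\rfloor,\quad D=\lfloor m^{1/4}/2\rfloor,\quad N=\lfloor D/\xi\rfloor,\quad\eta=m^{-1/8}.$$
For large $m$, uniformly in $n$, we have $\delta\le\eta\le e^{-\xi}$, $N\ge m^{1/8}$ and
$$e^{-2\xi}\le e^{-D/(N-1)}\le q\le e^{-\xi}.$$
So $Nq^{n+1}\ge1$, and $V\le1$ by Lemma 3(ii). By Lemma 2, the event in the theorem has $Q$-probability at most $q+\eta+\delta\le3e^{-\xi}$. By Lemma 3(i), its probability under $P_\theta$, averaged over $\theta$, is at most $2\sqrt3\,e^{-\xi/2}$. □

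### 3.3. Which Model Classes Pay the Price

**Definition 3.** *The Condorcet number $\kappa(\mathcal F)$ is the least integer $\kappa\ge2$ such that, for every finitely supported probability measure $\mu$ on $\mathcal F$, the pairs of distinct documents that are reversed with $\mu$-probability less than $1/\kappa$ form an acyclic directed graph. It is infinite if no such integer exists.*

Such supermajority thresholds are classical in social choice (Greenberg, 1979; Nakamura, 1979). The definition parallels the projection number of Bousquet et al. (2020), except that the vote is projected onto all linear orders and not onto $\mathcal F$.

The *tiered class* $\mathcal F^+$ consists of the functions $(j,x)\mapsto j+1/(1+e^{-f(x)})$ on $\mathbb N\times\mathcal X$, for $f\in\mathcal F$. It describes the same models in the presence of a known feature $j$ that takes precedence, such as a freshness bucket. Comparisons across tiers are fixed, so $\mathcal F^+$ has the same pairwise dimension and Condorcet number as $\mathcal F$. We write
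$$\mathcal E^\infty(\mathcal F;n)=\sup_m\mathcal E_{\rm all}(\mathcal F^+;n,m,1)$$
for the best guarantee that score-and-sort can give independently of the list length.

**Theorem 4.** *Let $\mathcal F$ have finite pairwise dimension $d\ge1$ and Condorcet number $\kappa$.*

*(a) If $\kappa<\infty$, then $\mathcal E^\infty(\mathcal F;n)\le Cd\kappa\log\kappa/n$.*

*(b) If $\kappa=\infty$, then $\mathcal E^\infty(\mathcal F;n)=1$ for every $n$.*

*(c) Part (a) is tight up to the factor $\log\kappa$. For all integers $d,\kappa\ge2$, some class with pairwise dimension at most $d$ and Condorcet number at most $\kappa$ has $\mathcal E^\infty\ge cd\kappa/n$ for all $n\ge d\kappa$.*

*Proof.* (a) Extend the acyclic graph of $\mu_S$ to a linear order. This order returns $y$ whenever $e_S(z,y)<1/\kappa$. Apply Lemma 1.

(b) Fix $N\ge2$. There are a measure $\mu$ and a directed cycle, of some length $T$, whose edges are each reversed with $\mu$-probability below $1/N$. The sets $\{f:f\text{ reverses }(x,x')\}$ have VC dimension $d^*<2^{d+1}$ (Assouad, 1983).

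Draw $f_1,\dots,f_N$ independently from $\mu$. We use the relative deviation inequality of Vapnik and Chervonenkis (see Bousquet et al., 2004). It implies that, with probability at least $1/2$, every one of these sets satisfies $h-Np\le C\sqrt{hd^*\log N}$, where $p$ is its measure and $h$ is the number of draws it contains. We can therefore fix $f_1,\dots,f_N$ so that each edge of the cycle is reversed by at most $H=Cd^*\log N$ of them.

Define $Q$ as follows. Let $J$ contain each index $\theta\le N$ independently with probability $q=N^{-1/(n+1)}$. Call an edge *eligible* if no $f_\theta$ with $\theta\in J$ reverses it. In each of $D$ tiers, draw an independent uniform edge of the cycle. Add both its endpoints to $z$ if it is eligible, and only its first endpoint otherwise. Let $y$ follow the tiers and, within a tier, the edge.

On $A_\theta=\{\theta\in J\}$, the tiered version of $f_\theta$ returns $y$. These events are independent, so $V\le1$ by Lemma 3(ii).

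Any scoring function $g$ reverses some edge $e_j$ of the cycle in each tier $j$. Each $e_j$ is ineligible with probability at most $qH$. By Markov's inequality, at least $D/2$ of them are eligible, except with probability at most $2qH$. If tier $j$ draws an eligible $e_j$, then $g$ errs. Hence
$$Q(g|_z=y)\le2qH+e^{-D/(2T)}.$$
This tends to zero if we let $D\to\infty$ and then $N\to\infty$. Lemma 3(i) completes the proof.

(c) *The class.* Let $N=2^\kappa$, and view the dyadic intervals of $\mathbb Z_N$ as the nodes of a binary tree. For each partition $\Pi$ of $\mathbb Z_N$ into at least $2$ and at most $\kappa$ dyadic intervals, create a separate group of documents. It has one document for each right endpoint $t$, scored by $(t-\theta)\bmod N$. Place the groups in a fixed order.

An interval $I=\{t+1,\dots,t'\}$ of $\Pi$ gives an edge $(t',t)$, which $f_\theta$ reverses exactly when $\theta\in I$. The edges of $\Pi$ form a cycle. As before, the pairwise dimension is at most two. A cycle in the graph of Definition 3 must stay within one group, so it has at most $\kappa$ edges. Every function reverses one of these edges. Hence the Condorcet number is at most $\kappa$, and this remains true after copying.

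For $\kappa<160$, the bound $s/(8n)$ from the proof of Theorem 2 suffices. So assume $\kappa\ge160$. Take $k$ from Eq. 3 and put $a=1/(4k)$, so that $a\kappa\le1/4$.

*The distribution.* Under $Q$, each non-root node is *active* independently with probability $a$. For each group $\Pi$ in each of $\kappa^2$ tiers, draw an independent uniform $I\in\Pi$. Add both endpoints of its edge to $z$ if $I$ is active, and only the first otherwise. Let $y$ follow the tiers, the groups and the edges. Let $A_\theta$ be the event that no active interval contains $\theta$. On this event $f_\theta$ returns $y$, and $q=(1-a)^\kappa$.

*Every scoring function fails.* Given $g$, let $W$ be the set of intervals whose edge, in some group, is reversed by $g$ in at least $\kappa$ tiers. By the pigeonhole principle, $W$ meets every $\Pi$.

This forces $|W|\ge\kappa-1$. Otherwise, start from the two halves of $\mathbb Z_N$ and keep halving any interval that lies in $W$. After at most $\kappa-2$ steps we reach a partition into at most $\kappa$ intervals that avoids $W$.

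The function $g$ errs if some $I\in W$ is active and is drawn in a group and tier where $g$ reverses it. Therefore
$$Q(g|_z\ne y)\ge\big(1-(1-a)^{\kappa-1}\big)(1-1/e)\ge a\kappa/5 .$$

*The variance is small.* If $\theta$ and $\theta'$ lie in exactly $j$ common non-root intervals, then
$$Q(A_\theta\cap A_{\theta'})/q^2=(1-a)^{-j}\le1+2aj.$$
For any sample of at most $k$ outcomes drawn from $Q$, it follows that $\mathbb E[L_\theta L_{\theta'}]\le(1-a)^{-jk}\le(4/3)^j$. So a node $v$ at depth $i$ has
$$\mathbb E L_v^2\le\sum_{h\ge0}2^{-h}(4/3)^{i+h}=3(4/3)^i.$$
By Eq. 2 and Lemma 3(iii),
$$V\le2a\sum_{i\ge1}\mathbb E\sum_{v\text{ at depth }i}\pi(v)^2\le2a\sum_{i\ge1}\sqrt3\,(2/3)^{i/2}\le16a .$$
Lemma 3(i) gives risk at least $(a\kappa/5-16a)/2\ge a\kappa/20$. The copying argument finishes the proof. □

### 3.4. Noisy Ground Truth

We now allow arbitrary $P$. The *excess risk* of $\rho$ is $R_{l_{\rm all}}(\rho)-\inf_{f\in\mathcal F}R_{l_{\rm all}}(f)$.

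**Theorem 5.** *Let $n\ge d\ge2$ and $m\ge m_0$. In the worst case over classes of pairwise dimension at most $d$, the minimax expected excess risk of score-and-sort is $\Theta(\min\{1,\sqrt{d\log m/n}\})$. Unrestricted rankers achieve $O(\sqrt{d/n}\,\log^2n)$ for every $m$.*

*Proof.* On $h\ge d$ queries, the losses of $\mathcal F$ form at most $(ehm^2/d)^d$ patterns. The loss class thus has VC dimension $O(d\log m)$, and the standard VC bound for empirical risk minimization gives the score-and-sort upper bound.

For unrestricted rankers, view $z$ as an instance and $y$ as its class label. David et al. (2016) show, through sample compression, that a multiclass problem learnable to small constant error from $O(d)$ realizable examples is learnable under arbitrary distributions with excess risk $O(\sqrt{d/n}\log^2n)$. This holds for any number of labels. Theorem 1 supplies the realizable learner.

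For the lower bound we use $\mathcal F_d^+$, with one-letter words ($D=r=1$) and $N=\lfloor m/2\rfloor$. Under $Q$, each of $N$ tiers draws an independent uniform $t\in\mathbb Z_N$ and contributes $t$ above $t-1$. Let $A_\theta$ be the event that $\theta$ is never drawn. Then $q=(1-1/N)^N\in[1/4,1/2]$, and $Q(A_\theta\cap A_{\theta'})\le q^2$ for $\theta\ne\theta'$.

Every scoring function reverses an edge in each tier, so it errs with $Q$-probability at least $1-q$. Under $P_\theta$ its risk is therefore at least $(1-\alpha)(1-q)$, and $f_\theta$ attains this value.

Take $k$ from Eq. 3 and $\alpha^2=\min\{1,\log N/(6k)\}$. For any sample of at most $k$ outcomes drawn from $Q$, we have $\mathbb EL_\theta^2\le(1+3\alpha^2)^k\le\sqrt N$. Eq. 2 and Lemma 3(iii), with singleton cells, give $V\le3\alpha^2N^{-1/4}$. By Lemma 3(i), the expected excess risk is at least $\alpha(1-q)-\sqrt V$, which exceeds $\alpha/4$ for large $m$. The excess risk is nonnegative in every copy, so the copying argument applies. □

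### 3.5. Discussion

Table 1 collects the worst-case rates, each capped at one.

*Table 1. Minimax rates for classes of pairwise dimension $d$*

| Ranker | Realizable risk | Excess risk under noise |
|---|---|---|
| Score-and-sort | $\Theta(\frac dn\log\frac{mn}d)$, both losses | $\Theta(\sqrt{d\log m/n})$ |
| Rerank the top $K\le m/4$ | $\Theta(\frac dn\log\frac{mn}{Kd})$, loss $l_{\rm top}$ | not studied |
| Unrestricted | $\Theta(d/n)$, both losses | $O(\sqrt{d/n}\log^2n)$ |

- *No listwise loss or transformation function removes the dependence on $m$.*

  ListMLE, ListNet and RankCosine return rankers of depth one, whatever model they train. So does any ensemble that averages scores. Theorem 2 covers them all. It does not conflict with the ListMLE bound of Lan et al. (2009), which decreases with $m$ but concerns a normalized surrogate and linear models.

- *The separation holds for the usual evaluation measures.*

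  Treat $y(1)$ as the only relevant document. In Theorem 3, the expected NDCG, average precision and reciprocal rank are then at most $4m^{-1/(32(n+1))}+2/\log_2m$. This tends to zero as $m$ grows. The voting ranker achieves $1-O(1/n)$ under all three measures.

- *Finite-dimensional linear models are exempt, but one decision stump is not.*

  For linear scoring functions on $\mathbb R^p$, the feature differences along a cycle sum to zero. By Carathéodory's theorem, at most $p+1$ of them have zero in their convex hull, and every linear scoring function reverses one of those. Hence $\kappa\le p+1$, and Theorem 4(a) applies.

  In contrast, consider $x_1+\mathbf 1[x_2<\theta]$, $0\le\theta<1$, which is a fixed base score plus one stump. On the points $(2j+t,t)$ with rational $t\in[0,1)$, it induces the tiered class of the rotations $t\mapsto(t-\theta)\bmod1$. These rotations have pairwise dimension at most two and $\kappa=\infty$, so Theorem 4(b) applies.

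- *What matters is access to the list at prediction time.*

  The lower bounds let the learner know the class and see complete permutations during training. They use only that a score depends on a single feature vector, which may occur in many lists. Features computed from the other candidates make the ranker context-dependent, and the lower bounds then no longer apply.

## 4. Conclusions and Future Work

We have determined the statistical cost of ranking by scoring. There are three main findings. (1) In the worst case, score-and-sort needs a factor $\Theta(\log(m/\varepsilon))$ more training queries than an unrestricted ranker, even when the ground truth is itself a scoring function. (2) Reranking the top $K\le m/4$ documents reduces this factor only to $\Theta(\log(m/(K\varepsilon)))$. (3) For tiered classes of finite pairwise dimension under the permutation loss, score-and-sort has a guarantee independent of $m$ exactly when the Condorcet number is finite.

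Three questions remain open: whether the factor $\log\kappa$ in Theorem 4(a) is necessary, which classes pay the price under the top-one loss, and how large the gap is on natural query distributions.
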